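\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the match-length formula for the von Neumann
entropy of ideal quantum Gibbs ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Johnson and Suhov says that Grassberger's match-length
estimator, applied to the occupation numbers of a grand canonical ideal gas
in a cube of momenta, converges almost surely to the von Neumann entropy
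carried by that cube. We give a short proof, after correcting the
normalisation and the range of comparisons in the printed statement. One
argument covers every dimension, every continuous radial energy function,
and both fermions and bosons (the latter away from condensation). It
consists of an estimate at a single site and one application of the bounded
differences inequality.
\end{abstract}

\section{Introduction and basic facts}

An eigenvector of the grand canonical density matrix of free particles is
labelled by an array of occupation numbers, one for each momentum. If the
eigenvector is chosen with probability equal to its eigenvalue, these
numbers are independent. They are geometric for bosons and two-valued for
fermions, and in a large volume their laws change slowly with the momentum.
The ensemble can therefore be viewed as a classical information source,
although not a stationary one.

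Johnson and Suhov \cite[Theorem 1]{JS} showed how to recover the von Neumann
entropy from one such array. At each site one finds the smallest cubic block
which occurs nowhere else, and one averages the reciprocal volumes of these
blocks. Their proof, the only earlier one we know of, adapts the methods of
Shields \cite{Sh} and Quas \cite{Q} for stationary sources. To bound the
blocks from below it cuts the array into nearly IID regions and counts
typical words in each. To bound them from above it uses forward and backward
return times, a truncation of the alphabet, and a separate analysis of
overlapping matches. It is written out for bosons in one dimension, with the
changes for fermions and for higher dimensions indicated afterwards.

The main obstacle in results of this kind is the dependence between match
lengths at different sites; see the discussion in \cite[Section 3]{JSCGP}.
We observe that this dependence need not be analysed. Changing one
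occupation number changes the sum of all the reciprocal volumes by at most a
logarithmic amount, so the estimator is concentrated about its mean. The
mean can be found one site at a time, by comparing the probability of a
typical block with the number of places where it might occur. A short
conditioning argument treats overlapping and disjoint occurrences together.
The resulting proof has no partition into regions, no return times, no
truncation of the alphabet, and no case distinction by statistics or
dimension.

Sections \ref{sec:prelim} and \ref{sec:main} describe the model and state
the results. Remark \ref{rem:norm} explains the corrections which the
printed statement needs. The main result, Theorem \ref{thm:main}, is proved
in Sections \ref{sec:local} and \ref{sec:conc}. Section \ref{sec:grow} is a
supplement, which proves the companion theorem of \cite{JS} on slowly growing
cubes. We do not treat the Lempel--Ziv parsing rule of
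\cite[Section 8]{JS}, and we use no result of \cite{JS}.

\section{Preliminary results} \label{sec:prelim}

Fix $d\ge1$, $\beta>0$ and a continuous function
$\theta:[0,\infty)\to[0,\infty)$. For bosons let $\K=\{0,1,2,\ldots\}$ and
$\mu>0$. For fermions let $\K=\{0,1\}$ and $\mu\in\R$. (The sign convention
for $\mu$ is that of \cite{JS}.) For $x\in\R^d$ and $k\in\K$ put
\[
a(x)=\beta\bigl(\mu+\theta(\|x\|)\bigr),\qquad
Z(x)=\sum_{k\in\K}e^{-ka(x)},\qquad
p_x(k)=\frac{e^{-ka(x)}}{Z(x)},
\]
and let $\nu(x)$ be the mean of $p_x$. The functions $a$, $Z$ and $\nu$ are
continuous. Since $a\ge\beta\mu$, both $Z(x)$ and the fourth moment of $p_x$
are bounded uniformly in $x$.

The ensemble of linear size $L=1,2,\ldots$ produces an array
$K=K^L=(K_i)_{i\in\Z^d}$ of independent random variables, where $K_i$ has
law $p_{i/L}$. Our almost sure statements hold for any joint distribution of
$K^1,K^2,\ldots$, and in particular for the product measure used in
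\cite{JS}. Logarithms are natural.

\begin{definition}
Write
\[
c(x,y)=-\sum_{k\in\K}p_x(k)\log p_y(k)=a(y)\nu(x)+\log Z(y)
\]
for the cross entropy, and $h(x)=c(x,x)$ for the entropy of $p_x$. The von
Neumann entropy per unit volume carried by $\Gamma\subset\R^d$ is
$h_\pm^\Gamma=\int_\Gamma h(x)\,dx$, and $h_\pm=h_\pm^{\R^d}$.
\end{definition}

With upper signs for bosons and lower signs for fermions,
$h=\mp\log(1\mp e^{-a})+ae^{-a}/(1\mp e^{-a})$, which is the integrand in
\cite{JS}. Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
c(x,y)\ge h(x)>0,\qquad\text{and $c(x,y)=h(x)$ only if $p_y=p_x$.}
\end{equation}
We also need the bounded differences inequality \cite{M}.

\begin{proposition}[McDiarmid]\label{prop:mcd}
Let $F$ be a function of $m$ independent random variables, and suppose that
altering any one of them changes $F$ by at most $b$. Then
$\pr(|F-\ep F|\ge\epsilon)\le2\exp(-2\epsilon^2/(mb^2))$ for every
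$\epsilon>0$.
\end{proposition}

\section{Main result} \label{sec:main}

For $u\in\Z^d$ and an integer $s\ge1$, let $B_u(s)=u+\{0,\ldots,s-1\}^d$.
For real $r>0$, let $B_\one(r)=\{1,\ldots,\lfloor r\rfloor\}^d$. A
\emph{word} of side $s$ is a map $w:B_0(s)\to\K$, and $|w|=\sum_iw_i$ is its
number of particles. The \emph{block} $K_u(s)$ is the word
$i\mapsto K_{u+i}$.

\begin{definition}
Given $\zeta,\kappa>0$, call $V=B_\one(\zeta L)$ the summation box and
$W=B_\one(\kappa L)$ the comparison box. The \emph{match length} at $u$ is
\[
R_u=\inf\{s\ge1:K_u(s)\ne K_v(s)\text{ for all }v\in W\setminus\{u\}\}.
\]
With $\inf\emptyset=\infty$ and $1/\infty=0$, define
\[
X_u=\frac{\log L^d}{(R_u)^d},\qquad H^L=\frac1{L^d}\sum_{u\in V}X_u .
\]
\end{definition}

Blocks which differ still differ when enlarged. Hence $R_u\le s$ exactly when
$K_u(s)\ne K_v(s)$ for all $v\in W\setminus\{u\}$.

Match lengths were introduced as entropy estimators by Grassberger \cite{G}.
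For stationary sources, consistency was proved under various mixing
conditions in \cite{Sh,KS,Q}. Kontoyiannis, Algoet, Suhov and Wyner
\cite{KASW} pass from a limit at one site to the average over sites by
Maker's ergodic theorem. We follow that outline, but our arrays are not
stationary and change with $L$, and concentration will replace the ergodic
theorem.

\begin{theorem}\label{thm:main}
For the bosonic and fermionic ensembles of Section \ref{sec:prelim}, and all
fixed $0<\zeta\le\kappa$,
\[
\lim_{L\to\infty}\ \sum_{u\in B_\one(\zeta L)}\frac{d\log L}{(LR_u)^d}
=\lim_{L\to\infty}H^L=h_\pm^{[0,\zeta]^d},
\]
almost surely and in mean.
\end{theorem}

The boxes may also grow faster than $L$, under two conditions which follow
from the hypotheses of \cite[Theorem 4]{JS}.

\begin{assumption}\label{ass:theta}
The entropy $h_\pm$ is finite for every $\beta>0$, and there are
$C,\delta>0$ such that $\theta(r')\le C\theta(r)$ whenever
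$1<r\le r'<r+\delta$.
\end{assumption}

\begin{assumption}\label{ass:zeta}
$\kappa=\zeta=\zeta_L$, where $\zeta_L\to\infty$ and $\zeta_L=O(\log L)$.
\end{assumption}

\begin{theorem}\label{thm:grow}
Under Assumptions \ref{ass:theta} and \ref{ass:zeta},
$H^L\to h_\pm^{[0,\infty)^d}=2^{-d}h_\pm$ almost surely.
\end{theorem}

Theorem \ref{thm:main} follows from two lemmas. For fixed $\kappa$ define
the continuous function
\[
g(x)=\min_{y\in[0,\kappa]^d}c(x,y).
\]
By (\ref{eq:gibbs}), $g\ge h>0$ everywhere and $g=h$ on $[0,\kappa]^d$.

\begin{lemma}[One-site limit]\label{lem:local}
For all fixed $\zeta,\kappa>0$,
$\displaystyle\lim_{L\to\infty}\max_{u\in V}\ep\,|X_u-g(u/L)|=0$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $0<\zeta\le\kappa$, where both may depend on $L$ and $\kappa=O(\log L)$.
Then $H^L-\ep H^L\to0$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
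Since $L^{-d}\sum_{u\in V}g(u/L)$ is a Riemann sum, Lemma \ref{lem:local}
gives, for any fixed $\zeta,\kappa>0$,
\begin{equation}\label{eq:mean}
H^L\longrightarrow\int_{[0,\zeta]^d}g(x)\,dx\quad\text{in mean.}
\end{equation}
For $\zeta\le\kappa$ the integral is $h_\pm^{[0,\zeta]^d}$, and Lemma
\ref{lem:conc} makes the convergence almost sure.
\end{proof}

\begin{remark}\label{rem:norm}
For $d=\zeta=\kappa=1$, the case written out in \cite{JS}, the almost sure
limit in Theorem \ref{thm:main} is exactly the one printed there. In general
the printed statement needs two corrections.

(a) The sum in \cite[Theorem 1]{JS} equals $H^L/(d\zeta^d)$. By Theorem
\ref{thm:main} its limit is $h_\pm^{[0,\zeta]^d}/(d\zeta^d)$, so a factor
$d\zeta^d$ is missing. The same applies to \cite[Theorem 4]{JS}, which also
needs the factor $2^{-d}$ because the boxes fill only one orthant.

(b) The definition of match length in \cite{JS} has $\kappa=1$, while the
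proof of Lemma 3 there lets the comparisons extend to $\kappa=\zeta$. Theorem
\ref{thm:main} covers $\kappa=\zeta$ for every $\zeta$, and $\kappa=1$ for
$\zeta\le1$. In the remaining case $\kappa=1<\zeta$, the limit in mean is
given by (\ref{eq:mean}) and is in general not the entropy. Indeed, if
$\theta$ is strictly increasing, as it is for the Laplacian, then
(\ref{eq:gibbs}) gives $g(x)>h(x)$ whenever $\|x\|>\sqrt d$. So the
condition $\zeta\le\kappa$ cannot be dropped.
\end{remark}

\section{Proof of the one-site limit} \label{sec:local}

It is classical that a match between overlapping blocks forces periodicity
(see \cite{GO}). We use this to obtain a bound which does not depend on
whether the blocks overlap.

\begin{lemma}\label{lem:match}
For $u\ne v$ and any non-empty set $T$ of words of side $s$,
\[
\pr\bigl(K_u(s)=K_v(s)\in T\bigr)\le\sup_{w\in T}\pr\bigl(K_v(s)=w\bigr).
\]
\end{lemma}

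\begin{proof}
Condition on the entries outside $B_v(s)$. The two blocks agree exactly when
$K_i=K_{i+u-v}$ for all $i\in B_v(s)$. From any $i\in B_v(s)$, repeated steps
of $u-v$ eventually leave the box, and agreement forces $K_i$ to equal the
entry at the first site reached outside. So at most one value of $K_v(s)$
gives agreement, and this value is determined by the conditioning. As
$K_v(s)$ is independent of the outside entries, the bound follows.
\end{proof}

The next proof rests on the familiar principle that a word occurs once the
number of trials exceeds the reciprocal of its probability \cite{WZ,K}. As
in \cite{JS}, atypical blocks are controlled by a fourth moment.

\begin{proof}[Proof of Lemma \ref{lem:local}]
By compactness and the continuity of $g$, it is enough to show that
$\ep|X_u-g(x)|\to0$ along any sequence of sizes $L\to\infty$ and sites
$u=u(L)\in V$ with $u/L\to x$.

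Fix $t>0$ with $t\ne g(x)$. Put $s=\lfloor(t^{-1}\log L^d)^{1/d}\rfloor$ and
$n=s^d$. Then
\[
X_u\ge t\iff R_u\le s,\qquad L^d=e^{n(t+o(1))},\qquad s/L\to0 .
\]
Let $T$ be the set of words $w$ of side $s$ for which $|w|$ is within
$n^{7/8}$ of $\ep|K_u(s)|$. The number $|K_u(s)|$ is a sum of $n$
independent variables with bounded fourth moments, so its fourth central
moment is $O(n^2)$. By Markov's inequality,
\begin{equation}\label{eq:atyp}
\pr(K_u(s)\notin T)=O(n^2/n^{7/2})=O(n^{-3/2}).
\end{equation}
Every $w\in T$ has $|w|=n(\nu(x)+o(1))$. Since $a$ and $\log Z$ are
uniformly continuous on bounded sets and $s/L\to0$, we have, uniformly in
$w\in T$ and $v\in W$,
\begin{equation}\label{eq:prob}
-\log\pr(K_v(s)=w)=a(v/L)\,|w|+n\log Z(v/L)+o(n)
=n\bigl(c(x,v/L)+o(1)\bigr).
\end{equation}

\emph{If $t<g(x)$, a repeat is unlikely.} We have $c(x,v/L)\ge g(x)$ for all
$v\in W$. A union bound over $v$, Lemma \ref{lem:match} and (\ref{eq:prob})
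give
\begin{equation}\label{eq:long}
\pr(R_u>s,\ K_u(s)\in T)\le(\#W)\,e^{-n(g(x)+o(1))}
=e^{-n(g(x)-t+o(1))}.
\end{equation}

\emph{If $t>g(x)$, a repeat is likely.} Choose $t'\in(g(x),t)$ and a cube
$G\subset[0,\kappa]^d$ of positive volume on which $c(x,\cdot)\le t'$. The
boxes $B_v(s)$ with $v\in W\cap s\Z^d$ and $v/L\in G$ are disjoint, and their
number is of order $L^d/n$. Discard the at most $2^d$ which meet $B_u(s)$.
This leaves $M=e^{n(t+o(1))}$ blocks, independent of one another and of
$K_u(s)$. Conditioning on $K_u(s)$ and using (\ref{eq:prob}),
\begin{equation}\label{eq:short}
\pr(R_u\le s,\ K_u(s)\in T)\le\bigl(1-e^{-n(t'+o(1))}\bigr)^M
\le\exp\bigl(-e^{n(t-t'+o(1))}\bigr).
\end{equation}

Now take $t=g(x)\pm\epsilon$, where $0<\epsilon<g(x)$. In both cases $n$ is
of order $\log L$, so (\ref{eq:atyp}), (\ref{eq:long}) and (\ref{eq:short})
show that $\pr(|X_u-g(x)|>\epsilon)=O((\log L)^{-3/2})$. Since
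$0\le X_u\le d\log L$,
\[
\ep|X_u-g(x)|\le\epsilon+O\bigl((\log L)^{-1/2}\bigr).
\]
Let $L\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Proof of concentration} \label{sec:conc}

Concentration inequalities have been applied to plug-in entropy estimators by
Antos and Kontoyiannis \cite{AK} and by Chazottes and Maldonado \cite{CM}.
It is also known that substring counts respond little to the change of one
letter; see \cite[Section 3]{AFI}. We bring these ideas to bear on $H^L$ by
writing it in terms of such counts.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Define $F^L$ like $H^L$, but with $\min(R_u,L)$ in place of $R_u$. Then
$0\le F^L-H^L\le\zeta^dL^{-d}\log L^d\to0$, so it suffices to treat $F^L$.
This is a function of the $m\le(\kappa+1)^dL^d$ entries in
$B_\one((\kappa+1)L)$. With $U_s=\#\{u\in V:R_u\le s\}$, a telescoping sum
gives
\begin{equation}\label{eq:abel}
\sum_{u\in V}\frac1{\min(R_u,L)^d}
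=\frac{\#V}{L^d}+\sum_{s=1}^{L-1}
\left(\frac1{s^d}-\frac1{(s+1)^d}\right)U_s .
\end{equation}

Since $V\subset W$, the number $U_s$ counts those $u\in V$ whose block occurs
exactly once in the list $(K_v(s))_{v\in W}$. Replacing one item $w$ of a
list by $w'$ affects the uniqueness of at most three items: the replaced
item, one other copy of $w$, and one other copy of $w'$. A change of one
entry of $K$ alters at most $s^d$ items, so it changes $U_s$ by at most
$3s^d$.

The coefficient of $U_s$ in (\ref{eq:abel}) is at most $d/s^{d+1}$. Hence
the right side of (\ref{eq:abel}) changes by at most
$3d\sum_{s<L}1/s\le3d(1+\log L)$, and $F^L$ changes by at most
$b=O(L^{-d}\log^2L)$. Thus $mb^2=O(L^{-d}(\log L)^{d+4})$. By Proposition
\ref{prop:mcd}, for each $\epsilon>0$ and all large $L$,
\[
\pr\bigl(|F^L-\ep F^L|\ge\epsilon\bigr)\le2\exp(-L^{d/2}).
\]
This is summable in $L$, and the Borel--Cantelli lemma applies.
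\end{proof}

This finishes the proof of Theorem \ref{thm:main}.

\section{Adaptation to growing boxes} \label{sec:grow}

For Theorem \ref{thm:grow} we must check that high momenta neither supply
many matches nor contribute much to the sum. For $j\in\{0,1,\ldots\}^d$
define the cell $D_j=Lj+B_\one(L)$ and the number
$q_j=\max\{e^{-a(y)}:y\in j+[0,2]^d\}$. Since $Z\ge1$,
\begin{equation}\label{eq:cell}
\pr(K_v(s)=w)\le q_j^{|w|}\qquad\text{for $v\in D_j$ and $s\le L$.}
\end{equation}

\begin{lemma}\label{lem:sum}
Under Assumption \ref{ass:theta}, $\sum_j\sqrt{q_j}<\infty$.
\end{lemma}

\begin{proof}
We have $h(y)\ge-p_y(0)\log p_y(0)\ge p_y(0)p_y(1)=e^{-a(y)}/Z(y)^2$, and $Z$
is bounded. As $h_\pm$ is finite at every temperature,
$\int_0^\infty(1+r^{d-1})e^{-\beta'\theta(r)}\,dr<\infty$ for every
$\beta'>0$. If $\|j\|>1$ and $y\in j+[0,2]^d$, then
$\theta(\|y\|)\ge\theta(r)/C$ for $\|y\|\le r<\|y\|+\delta$. Averaging over
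these $r$ gives
\[
\sqrt{q_j}\le\frac{e^{-\beta\mu/2}}{\delta}
\int_{\|j\|}^{\|j\|+2\sqrt d+\delta}e^{-\beta\theta(r)/(2C)}\,dr .
\]
Each $r$ lies in $O(1+r^{d-1})$ of these intervals, so the sum over $j$
converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grow}]
By Lemma \ref{lem:conc}, it is enough to find the limit of $\ep H^L$. Fix an
integer $A\ge1$ so large that $q_j\le1/4$ for all $j\notin[0,A)^d$.

\emph{Sites in $B_\one(AL)$.} We claim that the proof of Lemma
\ref{lem:local} applies to these sites, with $h(x)$ in place of $g(x)$. For
(\ref{eq:short}), take $G\subset[0,A]^d$. For (\ref{eq:long}), we still have
$\#W=e^{n(t+o(1))}$, and we need $\pr(K_v(s)=w)\le e^{-n(h(x)+o(1))}$
uniformly in $v\in W$ and $w\in T$. In cells with
$q_j\le e^{-h(x)/\nu(x)}$ this follows from (\ref{eq:cell}), because
$|w|=n(\nu(x)+o(1))$. By Lemma \ref{lem:sum} only finitely many cells
remain. There $v/L$ is bounded, so the estimate follows from (\ref{eq:prob})
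and (\ref{eq:gibbs}). The contribution of $B_\one(AL)$ to $\ep H^L$ therefore
tends to $h_\pm^{[0,A]^d}$.

\emph{Sites in a cell $D_j$ with $j\notin[0,A)^d$.} Let $s$ be the largest
integer in $[0,L]$ with $8\sqrt{q_j}\,s^d\le\log L^d$. The sites
$u\in D_j\cap V$ with $R_u\le s$ carry distinct blocks $K_u(s)$ (there are no
such sites if $s=0$). By (\ref{eq:cell}), their expected number is at most
\[
\sum_w\min\bigl(1,L^dq_j^{|w|}\bigr)\le L^{d/2}\sum_wq_j^{|w|/2}
\le L^{d/2}\bigl(1-\sqrt{q_j}\bigr)^{-s^d}
\le L^{d/2}e^{2\sqrt{q_j}\,s^d}\le L^{3d/4}.
\]
Each of them has $X_u\le\log L^d$. By the choice of $s$, the other sites of
the cell have $X_u\le\max(8\sqrt{q_j},L^{-d}\log L^d)$. The cell thus
contributes at most $8\sqrt{q_j}+2L^{-d/4}\log L^d$ to $\ep H^L$.

Only $O((\log L)^d)$ cells meet $V$. Hence
\[
h_\pm^{[0,A]^d}\le\liminf_{L\to\infty}\ep H^L\le\limsup_{L\to\infty}\ep H^L
\le h_\pm^{[0,A]^d}+8\sum_{j\notin[0,A)^d}\sqrt{q_j}.
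\]
Let $A\to\infty$ and use Lemma \ref{lem:sum}. The limit
$h_\pm^{[0,\infty)^d}$ equals $2^{-d}h_\pm$ because $h$ is radial.
\end{proof}

\end{document}
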